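# Privacy Amplification by Iteration under Momentum: An Exact Threshold and the Cost of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

When noisy gradient descent is run on a smooth, strongly convex loss and only the last iterate is released, the privacy loss stays bounded however long training lasts. We determine when this guarantee survives momentum. For every convergent first-order method with constant coefficients, the worst-case privacy loss of the last iterate is either bounded or linear in the number of steps. It is bounded exactly when the method's characteristic polynomial is stable for all *complex* curvatures in a disk. Past this threshold, heavy-ball and Nesterov momentum leak as much through one coordinate of the last iterate as through the whole trajectory, up to a constant number of steps. For Nesterov's method with its standard tuning, the threshold is the condition number $6+4\sqrt2$. We deduce that bounded privacy loss rules out acceleration: it permits a speedup over gradient descent of at most $4+o(1)$. Finally, we show that for large condition numbers the leak of Nesterov's method persists when training starts at the exact minimizer, in polynomial dimension, with or without subsampling.

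## 1 Introduction

Private training adds Gaussian noise to each gradient and usually accounts for privacy by composition (Abadi et al., 2016). Composition protects the entire trajectory, and over $T$ steps it requires noise proportional to $\sqrt T$. Often only the final model is published. *Privacy amplification by iteration* (Feldman et al., 2018) exploits this: a gradient step on a smooth convex loss does not expand distances, so later noise hides earlier differences.

Most training uses momentum, and momentum steps can expand distances. This might be only an obstacle to the proof. Nesterov's method converges on every smooth, strongly convex function, and it does so faster than gradient descent, so one might expect it to forget its past faster too. We ask: *for which momentum methods does the privacy loss of the last iterate stay bounded?*

**Results on last-iterate privacy.** Chourasia et al. (2021) proved a bound independent of $T$ for noisy gradient descent on smooth, strongly convex losses. Ye & Shokri (2022) and Altschuler & Talwar (2022) extended it to mini-batches, the latter also to convex losses on bounded domains. Bok et al. (2024) found the exact value in the full-batch strongly convex case. None of these results allows momentum. Altschuler & Chewi (2024) adapted the technique to underdamped Langevin dynamics, with enough friction to make the dynamics contract in a modified norm. Private accelerated methods have been analyzed by composition (Kuru et al., 2022). In the other direction, Annamalai (2024) showed that composition can be tight for *non-convex* losses. To our knowledge, it was open whether accelerated methods have bounded privacy loss on strongly convex ones.

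**Contributions.** We answer the question for all convergent methods with constant coefficients and any finite memory.

1. In §3.1 and §3.2 we give a necessary and sufficient condition for bounded privacy loss. When it fails, the loss grows linearly in $T$, already for full-batch training in dimension three.
2. In §3.3 we show that every accelerated method fails the condition.
3. In §3.4 we show that, for Nesterov's method, the injected noise can itself sustain the leak, even with no optimization left to do.
4. In §4 we give the thresholds for heavy-ball and Nesterov momentum in closed form.

The appendix contains the longer proofs and further related work.

## 2 Preliminaries

Fix $0<\mu<L$, and write $\kappa=L/\mu$, $c=(L+\mu)/2$ and $r=(L-\mu)/2$. Let $\mathcal F$ be the class of $\mu$-strongly convex, $L$-smooth functions on Euclidean spaces. For $f\in\mathcal F$, the map $x\mapsto\nabla f(x)-cx$ is $r$-Lipschitz.

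Objectives $f,f'\in\mathcal F$ are *$\Delta$-neighbors* if $\|\nabla f-\nabla f'\|\le\Delta$ everywhere. Such a pair arises when one of $n$ averaged losses is replaced and the per-example gradient sensitivity is $n\Delta$.

**Definition 1 (Noisy linear method).** Given real coefficients $a_j,b_j$ and a public initial point $x_0$, the method iterates
$$x_{t+1}=\sum_{j=0}^{m-1}a_jx_{t-j}-\sum_{j=0}^{m-1}b_jg_{t-j},\qquad g_t=\nabla f(x_t)+\sigma Z_t, \tag{1}$$
and releases $x_T$. The $Z_t$ are independent standard Gaussian vectors. For $t<0$ we set $x_t=x_0$ and $g_t=0$. Put
$$a(z)=z^m-\sum_ja_jz^{m-1-j},\qquad b(z)=\sum_jb_jz^{m-1-j}.$$
We require that $a(1)=0$ (translation invariance), that $b_0\ne0$ (the newest gradient is used), and that $a,b$ are coprime (the recursion is in lowest terms).

With step size $\eta>0$ and momentum $\beta\in(0,1)$, the standard examples are:

| Method | $a(z)$ | $b(z)$ |
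|---|---|---|
| Gradient descent | $z-1$ | $\eta$ |
| Heavy ball | $(z-1)(z-\beta)$ | $\eta z$ |
| Nesterov | $(z-1)(z-\beta)$ | $\eta((1+\beta)z-\beta)$ |

**Real and complex curvatures.** On a quadratic of curvature $h$, the characteristic polynomial of (1) is $a+hb$. For any $h\in\mathbb C$, let $\rho(h)$ be the largest modulus of its roots. This is continuous in $h$, since the polynomial is monic. Define the impulse response $p_j(h)$ by the expansion at infinity
$$\frac{b(z)}{a(z)+hb(z)}=\sum_{j\ge1}p_j(h)z^{-j}.$$
Let $\mathcal D=\{h\in\mathbb C:|h-c|\le r\}$ be the disk with diameter $[\mu,L]$, and set
$$\rho_{\mathbb R}=\max_{h\in[\mu,L]}\rho(h),\qquad \rho_{\mathbb C}=\max_{h\in\mathcal D}\rho(h).$$
The number $\rho_{\mathbb R}$ is the worst-case convergence rate on quadratics. **We assume $\rho_{\mathbb R}<1$ throughout.** The stronger condition $\rho_{\mathbb C}<1$ is the circle criterion of control theory (Zames, 1966).

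**Gaussian differential privacy.** Let $\Phi$ be the standard normal distribution function. For two laws $P,P'$, let $G(P,P')$ be the least $G$ such that $P'(A)\le\Phi(\Phi^{-1}(P(A))+G)$ for all events $A$, and likewise with $P,P'$ exchanged. Post-processing does not increase $G$.

**Theorem 1 (Adaptive composition; Dong et al., 2022).** *Let $\tilde Z_t=Z_t+v_t$, where $v_t$ is a function of $\tilde Z_0,\dots,\tilde Z_{t-1}$ and $\|v_t\|\le c_t$ for constants $c_t$. Then the laws of $(Z_t)_{t<T}$ and $(\tilde Z_t)_{t<T}$ satisfy $G^2\le\sum_tc_t^2$.*

**Definition 2 (Exposure).** The *exposure* $E_T$ of a method is the supremum of $(\sigma/\Delta)^2G(P,P')^2$. Here $P,P'$ are the laws of $x_T$ under two $\Delta$-neighbors. The supremum is over the neighbors, the dimension, $x_0$, $\sigma$ and $\Delta$.

Exposure is the number of steps that a privacy accountant must charge for. Theorem 1 gives $E_T\le T$, and this bound would hold even if every iterate were released.

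## 3 Threshold Result

**Theorem 2 (Dichotomy).**

*(a) If $\rho_{\mathbb C}<1$, then for every $T$,*
$$E_T\le4+\frac1{1-\rho_{\mathbb C}}\log\frac1{r|b_0|(1-\rho_{\mathbb C})}.$$

*(b) If $\rho_{\mathbb C}\ge1$, then $E_T=\Omega(T)$. For heavy ball, and for Nesterov's method with $\eta\le1/L$, we then have $E_T=T-O(1)$.*

The constants in (b) depend on the method, $\mu$ and $L$. The proof has two parts.

- **Lower bound (§3.1).** A symmetric Hessian can act on a chosen vector as any complex number in $\mathcal D$. A root on the unit circle then lets old and recent steps influence the last iterate equally.
- **Upper bound (§3.2).** Without such a root, a weighted energy of the difference between two runs contracts.

**Remark 1.** The proofs give somewhat more than the statement.

- Part (a) allows a different pair of $\Delta$-neighbors at each step, so it covers any fixed mini-batch schedule.
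- Part (b) needs only one fixed pair of objectives on $\mathbb R^3$ for each $T$. It holds for every $\sigma$ and $\Delta$, and for datasets of any size whose individual losses lie in $\mathcal F$.
- In (b), one coordinate of the output converges in law to a pair of shifted Gaussians. The lower bound therefore also applies to $(\varepsilon,\delta)$ and Rényi differential privacy.

### 3.1 The last iterate can retain every step

Part (b) rests on the following bound.

**Proposition 1.** *For every $h\in\mathcal D$ and $T\ge1$,*
$$E_T\ge J_T(h):=\frac{\big(\sum_{j=1}^T|p_j(h)|\big)^2}{\sum_{j=1}^T|p_j(h)|^2}.$$

#### 3.1.1 Main idea

Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\mathrm{Re}(\bar xy)$. For now, let the Hessian change with time. Run (1) from $x_0=0$ with $g_t=H_tx_t+\xi_t$, where $\xi_t$ is an arbitrary input.

Put $w_t=p_{T-t}(h)$ and define
$$H_tx=cx+(h-c)\frac{w_t}{\bar w_t}\,\bar x, \tag{2}$$
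with $H_t=cI$ if $w_t=0$. A map $x\mapsto\nu\bar x$ is $|\nu|$ times a reflection. Hence $H_t$ is a real symmetric matrix with eigenvalues $c\pm|h-c|\in[\mu,L]$. It satisfies $H_tw_t=hw_t$.

**Lemma 1.** *For every input sequence, $\mathrm{Re}\,x_T=-\sum_{t<T}\langle w_t,\xi_t\rangle$.*

*Proof.* The numbers $p_j(0)$ are real, and $x_t=-\sum_{s<t}p_{t-s}(0)g_s$. Comparing coefficients in the identity $\frac b{a+hb}\big(1+h\frac ba\big)=\frac ba$ gives
$$w_s+h\sum_{s<t<T}p_{t-s}(0)w_t=p_{T-s}(0).$$
Since $H_t$ is symmetric,
$$\sum_{t<T}\langle w_t,\xi_t\rangle=\sum_{t<T}\big(\langle w_t,g_t\rangle-\langle hw_t,x_t\rangle\big)=\sum_{s<T}\langle p_{T-s}(0),g_s\rangle=-\mathrm{Re}\,x_T.\qquad\square$$

Now compare the inputs $\xi_t=\sigma Z_t$ and $\xi_t=\sigma Z_t+\Delta w_t/|w_t|$, reading $0/0$ as $0$. In both cases $\mathrm{Re}\,x_T$ is Gaussian with variance $\sigma^2\sum_t|w_t|^2$. The two means differ by $\Delta\sum_t|w_t|$. This gives exactly $J_T(h)$.

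#### 3.1.2 One objective can supply all the Hessians

To obtain a fixed objective, we add a third coordinate whose value identifies the current step. We then join the $T$ quadratics with bump functions of that coordinate. Orvieto et al. (2024) use this device to merge time-indexed maps into a single function, and Attia & Koren (2021) prescribe curvatures along a trajectory of Nesterov's method. Appendix B carries out the construction within $\mathcal F$ and in the presence of noise, which completes the proof of Proposition 1.

*Proof of Theorem 2(b).* We have $\rho(c)<1\le\rho_{\mathbb C}$, so by continuity some $h\in\mathcal D$ has $\rho(h)=1$. Let $k$ be the largest multiplicity of a root of $a+hb$ on the unit circle, and let $z_1,\dots,z_l$ be the roots on the circle with that multiplicity. Since $b$ and $a+hb$ are coprime, partial fractions give
$$p_j(h)=j^{k-1}\Big(\sum_{i\le l}C_iz_i^j+o(1)\Big),\qquad C_i\ne0 .$$
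The average of $|\sum_iC_iz_i^j|^2$ over $T/2\le j\le T$ tends to $\sum_i|C_i|^2>0$. Thus $\sum_{j\le T}|p_j|^2=\Omega(T^{2k-1})$, while $\max_{j\le T}|p_j|^2=O(T^{2k-2})$. The ratio of these two quantities is at most $J_T(h)$, so $E_T=\Omega(T)$.

For heavy ball, the product of the two roots is $\beta$. For Nesterov's method it is $\beta(1-\eta h)$, which has modulus at most $\beta$ when $\eta\le1/L$. In both cases the second root lies strictly inside the circle. Then $|p_j(h)|\to|C_1|$ geometrically, and $J_T(h)=T-O(1)$. $\square$

### 3.2 Below the threshold, the past is forgotten

We merge two runs by shifting the noise in the final steps, following Feldman et al. (2018), Altschuler & Talwar (2022) and Bok et al. (2024). A small-gain inequality replaces the contraction of a single step.

*Proof of Theorem 2(a).* Write $\rho=\rho_{\mathbb C}$ and $S=b/(a+cb)$. The function $S$ is analytic on $|z|>\rho$. If $r|S(z)|\ge1$ at a point of this region, then $h=c-1/S(z)$ lies in $\mathcal D$ and $a+hb$ vanishes at $z$, which is impossible. So $r|S|<1$ on $|z|>\rho$. Schwarz's lemma at infinity gives $0<r|b_0|\le\rho$.

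**Step 1: energy.** Let $x_t$ be the run on $f$ with noise $Z_t$. Let $x_t'$ be the run on $f'$ with noise $\tilde Z_t=Z_t+v_t/\sigma$, where $v_t$ is chosen below. Put
$$e_t=x_t'-x_t,\qquad u_t=\nabla f'(x_t')-\nabla f(x_t'),\qquad k_t=g_t'-g_t-ce_t .$$
Then $\|k_t\|\le r\|e_t\|+\|u_t+v_t\|$ and $e_t=-\sum_{s<t}p_{t-s}(c)k_s$. Apply Parseval's identity to the sequence $(\rho^{-s}k_s)_{s<t}$, extended by zeros. Since $r|S|\le1$,
$$\sum_{s\le t}\rho^{-2s}r^2\|e_s\|^2\le\sum_{s<t}\rho^{-2s}\|k_s\|^2 .$$
We may therefore define $U_t\ge r\|e_t\|$ by
$$U_t^2=\sum_{s<t}\rho^{2(t-s)}\big(\|k_s\|^2-r^2\|e_s\|^2\big).$$
It satisfies $U_0=0$ and $U_{t+1}^2=\rho^2(U_t^2+\|k_t\|^2-r^2\|e_t\|^2)$. Inserting the bound on $\|k_t\|$ and using $r\|e_t\|\le U_t$, we get
$$U_{t+1}\le\rho\,(U_t+\|u_t+v_t\|). \tag{3}$$

**Step 2: shifts.** Let
$$\tau=\Big\lceil\frac1{1-\rho}\log\frac1{r|b_0|(1-\rho)}\Big\rceil\ge1 .$$
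If $T<\tau$, the bound $E_T\le T$ suffices. Otherwise take $v_t=0$ for $t<T-\tau$ and $v_t=-u_t$ afterwards. By (3),
$$r\|e_T\|\le\frac{\rho^\tau\Delta}{1-\rho}\le r|b_0|\Delta .$$
This value of $e_T$ does not depend on $Z_{T-1}$, which cancels between the two runs. Add $e_T/b_0$ to $v_{T-1}$. After this change, $x_T'=x_T$ and $\|v_{T-1}\|\le2\Delta$.

Each $v_t$ depends only on $Z_0,\dots,Z_{t-1}$, and these can be recovered recursively from $\tilde Z_0,\dots,\tilde Z_{t-1}$. Running the method on $f'$ maps the law of $\tilde Z$ to $P$ and the law of $Z$ to $P'$. Theorem 1 now gives $E_T\le(\tau-1)+4$. $\square$

### 3.3 Acceleration crosses the threshold

Gradient descent attains $\rho_{\mathbb R}=\frac{\kappa-1}{\kappa+1}$, while accelerated methods attain $1-\Theta(\kappa^{-1/2})$. No choice of coefficients, with any finite memory $m$, combines the accelerated rate with sublinear exposure.

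**Theorem 3 (No acceleration).** *If $E_T=o(T)$, then $\rho_{\mathbb R}\ge\dfrac{\kappa-4}{\kappa+4}$.*

*Proof.* Theorem 2 gives $\rho_{\mathbb C}<1$. Write $\rho=\rho_{\mathbb R}$. It is positive, because the sum $a_0-hb_0$ of the roots varies with $h$. Consider
$$Y(z)=\frac{a(z)+Lb(z)}{a(z)+\mu b(z)},\qquad Y(\infty)=1,\quad Y(1)=\kappa .$$
Where $b(z)=0$, we have $Y(z)=1$. Elsewhere $Y(z)=\frac{h-L}{h-\mu}$, where $h=-a(z)/b(z)$ is the curvature for which $z$ is a root. This Möbius map sends $[\mu,L]$ onto $[-\infty,0]$ and $\mathcal D$ onto the closed left half-plane. Consequently:

- On $|z|>1$, we have $\mathrm{Re}\,Y>0$.
- On $|z|>\rho$, the function $Y$ is analytic and omits $(-\infty,0]$, so $\mathrm{Re}\sqrt Y>0$.

In particular $Y$ is positive on $(\rho,\infty)$. Harnack's inequality says that a positive harmonic function $H$ on the unit disk satisfies
$$\frac{H(t)}{H(s)}\le\frac{(1+t)(1-s)}{(1-t)(1+s)},\qquad 0\le s\le t<1 .$$
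Apply it to $\mathrm{Re}\,Y(1/w)$ with $(s,t)=(0,\rho)$, and to $\mathrm{Re}\sqrt{Y(\rho/w)}$ with $(s,t)=(\rho^2,\rho)$. We obtain
$$Y(1/\rho)\le\frac{1+\rho}{1-\rho},\qquad \sqrt{\frac{\kappa}{Y(1/\rho)}}\le\frac{(1+\rho)^2}{1+\rho^2}\le2 .$$
Hence $\kappa\le4\frac{1+\rho}{1-\rho}$, which rearranges to the claim. $\square$

### 3.4 Noise alone can sustain the leak

The objectives in Proposition 1 place the minimizer far from $x_0$, at a distance that grows with $T$. The guarantees for gradient descent hold at every distance, so the comparison is fair. Still, one might hope that Nesterov's method stops leaking once it has converged. The next theorem shows that it need not.

We also allow subsampling. At each step, the gradient is averaged over a fresh uniformly random batch of $qn$ of the $n$ losses. The case $q=1$ is full-batch training.

**Theorem 4 (Leakage from the minimizer).** *There are universal constants $\beta_0<1$ and $\kappa_0$, and for each $\delta\in(0,1)$ a constant $C_\delta$, with the following property. Run Nesterov's method with $\eta=1/L$, $\beta\in[\beta_0,1)$ and $\kappa\ge\kappa_0$. Suppose that*
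$$T\ge C_\delta/q^2\qquad\text{and}\qquad\sigma\le\Delta\sqrt T/C_\delta .$$
*Then, in dimension at most $C_\delta(T^3+n^2)$, there are losses $\ell,\ell'\in\mathcal F$ such that:*

1. *$\|\nabla\ell-\nabla\ell'\|\le n\Delta$ everywhere, and $x_0$ minimizes $\ell$;*
2. *the laws of $x_T$ on the datasets $(\ell,\ell,\dots,\ell)$ and $(\ell',\ell,\dots,\ell)$ are at total variation distance at least $1-\delta$.*

Any fixed nontrivial differential privacy guarantee keeps total variation bounded away from one. It therefore requires $\sigma=\Omega(\Delta\sqrt T)$ as $T$ grows, which is the scaling given by composition with subsampling. The theorem covers the standard tuning $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ for all sufficiently large $\kappa$.

**Main idea.** We use many pairs of coordinates that oscillate under the noise, at frequencies close to the ratio $1:2$. Nesterov's method damps the faster oscillation more strongly. Because of this imbalance, a certain cubic statistic of the pairs *increases* when the loss penalizes it. A quadratic penalty on that statistic then acts as positive feedback, and the loss remains strongly convex. At the critical feedback strength, the statistic adds up the contribution of the changed example over all $T$ steps. The proof is in Appendix C.

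## 4 Examples and Discussion

### 4.1 Thresholds for standard methods

**Corollary 1.** *In the following cases $E_T=T-O(1)$ if the stated condition holds, and $E_T=O(1)$ otherwise.*

1. *Nesterov's method with $\eta=1/L$: the condition is $\beta>1/3$ and $(\kappa-1)(3\beta-1)^2\ge8\beta$. For the standard tuning, it is $\kappa\ge6+4\sqrt2$.*
2. *Heavy ball with $\eta L<2(1+\beta)$: the condition is*
$$\eta^2\mu L\le16\beta\quad\text{and}\quad\eta\ge\frac{2(1-\beta)^2}{(1+\beta)(L+\mu)-4\sqrt{\beta\mu L}} .$$

*Proof.* A real polynomial $z^2-Az+B$ has both roots in the open unit disk if and only if $|B|<1$ and $|A|<1+B$. This gives $\rho_{\mathbb R}<1$ in both cases. By continuity, $\rho_{\mathbb C}\ge1$ if and only if $a+hb$ has a root $e^{i\omega}$ for some $h\in\mathcal D$.

For Nesterov's method, the root equation is $(1-h/L)^{-1}=(1+\beta)e^{-i\omega}-\beta e^{-2i\omega}$. As $h$ ranges over $\mathcal D\setminus\{L\}$, the left side fills the half-plane of real part at least $1+\frac1{\kappa-1}$. The largest real part of the right side is $1$ if $\beta\le1/3$, and $1+\frac{(3\beta-1)^2}{8\beta}$ otherwise. This gives the condition. For the standard tuning it reduces to $\sqrt\kappa\ge2+\sqrt2$.

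For heavy ball, put $s=1-\cos\omega\in[0,2]$. The root equation is $\eta h=(1+\beta)s-i(1-\beta)\sin\omega$. This $h$ lies in $\mathcal D$ if and only if $s>0$ and
$$4\beta s+\eta^2\mu L/s\le(1+\beta)\eta(L+\mu)-2(1-\beta)^2 .$$
The inequality fails at $s=2$, where $h$ is real and exceeds $L$. If $\eta^2\mu L>16\beta$, the left side decreases on $(0,2]$, so the inequality fails throughout. Otherwise the minimum of the left side is $4\eta\sqrt{\beta\mu L}$, which gives the condition. $\square$

The heavy-ball region appears in Ugrinovskii et al. (2022) as a sufficient condition for convergence. Here it is an exact condition for privacy.

**Common parameters are past the threshold.** Take $\beta=0.9$. Nesterov's method with $\eta=1/L$ then has exposure $T-O(1)$ for every $\kappa\ge3.5$. Heavy ball converges on quadratics for $\eta L<3.8$, but as $\kappa\to\infty$ its privacy threshold tends to $\eta L\approx0.0105$.

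### 4.2 Sharpness below the threshold

**Gradient descent.** Let $\rho=\max\{|1-\eta\mu|,|1-\eta L|\}$. Proposition 1 gives $E_T\ge\frac{(1+\rho)(1-\rho^T)}{(1-\rho)(1+\rho^T)}$. This equals the upper bound of Bok et al. (2024).

**Heavy ball.** Here Theorem 2(a) is tight up to its logarithm. Choose $h\in\mathcal D$ with roots $z_1=\rho_{\mathbb C}e^{i\omega}$ and $z_2$, so that $p_j=\eta\sum_{k<j}z_1^kz_2^{j-1-k}$. Evaluating the generating function at $e^{i\omega}$ gives the first bound below, and Abel summation gives the second:
$$\sum_j|p_j|\ge\frac{\eta}{(1-\rho_{\mathbb C})|e^{i\omega}-z_2|},\qquad \max_j|p_j|\le\frac{2\eta}{|e^{i\omega}-z_2|}.$$
Since $J_T\ge\sum_{j\le T}|p_j|/\max_j|p_j|$, we get $\sup_TE_T\ge\frac1{2(1-\rho_{\mathbb C})}$.

## 5 Conclusion

Real curvatures determine how fast a linear method solves quadratic problems. Complex curvatures determine whether its last iterate has bounded privacy loss. For gradient descent the two criteria coincide, and for accelerated methods they cannot. A worst-case accountant for such a method must therefore charge for a constant fraction of all steps, even on smooth, strongly convex losses.

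**Future work.** Our lower bounds use specially built losses, and the constants in Theorem 4 are not explicit. We do not know the exact threshold when the dimension and the initial distance are polynomial in $T$. We have not treated time-varying coefficients, projection or clipping. Our results also do not say that acceleration is harmful in short runs, where taking fewer steps can outweigh the loss of amplification.

# Appendix

## A Related Works

**Stability of momentum.** Attia & Koren (2021) showed that two noiseless runs of Nesterov's method on smooth convex losses can separate exponentially fast. Lei et al. (2026) prove stability bounds for stochastic momentum methods. Exponential separation does not by itself give unbounded privacy loss, because it amplifies the noise along with the signal. Indeed, $J_T$ stays bounded when $|p_j|$ grows geometrically. This is why our constructions use a root exactly on the unit circle.

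**Control theory and optimization.** Lessard et al. (2016) analyze first-order methods as feedback systems. Lessard & Seiler (2020) show that gradient descent has the best rate that can be certified for sector-bounded gradients. Theorem 3 assumes only stability over the disk $\mathcal D$, and concludes that the method is slow on *quadratics*. Its conformal-mapping argument is related to the gain-margin approach of Ugrinovskii et al. (2023). Goujaud et al. (2023) use planar cycles on roots of unity to show that heavy ball does not accelerate on $\mathcal F$. Our lower bounds also apply to methods that converge on all of $\mathcal F$.

**Hidden-state auditing.** Cebere et al. (2025) and Nasr et al. (2025) study how much the final model of DP-SGD can reveal. Our examples keep the smoothness and strong convexity under which gradient descent has bounded exposure, and change only the optimizer.

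## B Proof of Proposition 1

Since $p_1=b_0\ne0$, the function $J_T$ is continuous in $h$. We may therefore assume $|h-c|<r$. Fix $\Delta'<\Delta$, put $u_t=\Delta'w_t/|w_t|$, and take $H_t$ from (2).

**Step 1: clock.** Run the noiseless method on the scalar function $\lambda s^2/2$ from $s_0=1$. The iterate $s_t$ is a polynomial in $\lambda$ with leading term $(-b_0\lambda)^t$. We can thus choose $\lambda\in(\mu,L)$ so that $s_0,\dots,s_{T-1}$ are distinct. Choose smooth functions $\zeta_t:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\zeta_t=1$ near $s_t$.

**Step 2: objectives.** Write the spectral decomposition $H_t-cI=\sum_{i=1}^2\nu_{ti}o_{ti}o_{ti}^\top$, and put $Q_t(x)=\sum_i\nu_{ti}(1-\cos\langle o_{ti},x\rangle)$. For small $\alpha>0$, define on $\mathbb R^2\times\mathbb R$
$$F(x,s)=\frac c2\|x\|^2+\frac\lambda2s^2+\alpha^2\sum_t\zeta_t(s)Q_t(x/\alpha),\qquad K(x,s)=\alpha\sum_t\zeta_t(s)\sin\frac{\langle u_t,x\rangle}\alpha .$$
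Uniformly in $(x,s)$, the Hessian of $F$ has the following blocks:

- the $xx$ block is within $|h-c|<r$ of $cI$ in operator norm;
- the $xs$ block is $O(\alpha)$;
- the $ss$ entry is $\lambda+O(\alpha^2)$.

Also $\|\nabla K\|\le\Delta'+O(\alpha)$. Fix $\alpha$ so small that $\|\nabla K\|\le\Delta$ and the spectrum of $\nabla^2F$ stays in a compact subinterval of $(\mu,L)$.

Set $f=R^2F(\cdot/R)$ and $f'=f+RK(\cdot/R)$. The Hessian of $f'-f$ is $O(1/R)$, so $f$ and $f'$ are $\Delta$-neighbors for large $R$. For any fixed $n$ and large $R$, the loss $f+n(f'-f)$ also lies in $\mathcal F$. Replacing one of $n$ copies of $f$ by this loss changes the average from $f$ to $f'$.

**Step 3: limit.** Since $\nabla F(0,s)=(0,\lambda s)$, the noiseless run on $f$ from $(0,R)$ is $(0,Rs_t)$. For $t<T$ and bounded $e\in\mathbb R^3$, as $R\to\infty$,
$$\nabla f\big((0,Rs_t)+e\big)=(0,R\lambda s_t)+(H_t\oplus\lambda)e+o(1),$$
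$$\nabla(f'-f)\big((0,Rs_t)+e\big)=(u_t,0)+o(1).$$
Fix the noise and induct on $t$. The first two coordinates of the noisy run converge to the system of §3.1.1, with input $\sigma Z_t$ under $f$ and input $\sigma Z_t+u_t$ under $f'$.

By Lemma 1, the probability that the first coordinate of the output is negative tends to $1/2$ under $f$. Under $f'$ it tends to $\Phi\big(\Delta'\sqrt{J_T(h)}/\sigma\big)$. Hence $E_T\ge(\Delta'/\Delta)^2J_T(h)$, and we let $\Delta'\uparrow\Delta$. $\square$

## C Proof of Theorem 4

By translation and the rescaling $\ell(x)=(\sigma^2/L)\tilde\ell(Lx/\sigma)$, we may assume $x_0=0$ and $L=\eta=\sigma=1$. This replaces $\Delta$ by $\Delta/\sigma$.

### C.1 A feedback loop with a single root at one

Given curvatures $h_1,h_2\in(0,1)$, write $p^{(i)}_j=p_j(h_i)$. Let $Y_t\in\mathbb R^2$ be the stationary Gaussian process with independent coordinates $Y_{t,i}=-\sum_{j\ge1}p_j^{(i)}Z_{t-j,i}$. For $\varphi:\mathbb R^2\to\mathbb R$ and $\gamma>0$, define
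$$\chi_j=\sum_{i=1}^2p_j^{(i)}\,\mathbb E\big[\partial_i\varphi(Y_0)\,\partial_i\varphi(Y_j)\big],\qquad \Gamma(z)=1+\gamma\sum_{j\ge1}\chi_jz^{-j}.$$

**Lemma 2.** *There are constants $0<h_1<h_2\le\frac14$ and $\beta_0,\vartheta\in(0,1)$, and a smooth function $\varphi$ that is odd in its second argument and has bounded derivatives, with the following property. For every $\beta\in[\beta_0,1]$ there is $\gamma>0$ such that $\gamma\sup\|\nabla\varphi\|^2\le\frac14$ and*
$$\frac1{\Gamma(z)}=\sum_{j\ge0}R_jz^{-j},\qquad R_j=A+O(\vartheta^j),\qquad p_j^{(i)}=O(\vartheta^j).$$
*The implied constants are universal, and $\gamma$ and $|A|$ lie between positive universal constants.*

*Proof.* We first take $\beta=1$.

**Step 1: oscillators.** For $h=\sin^2\omega$, the roots of $a+hb=z^2-(2z-1)\cos^2\omega$ are $e^{\pm i\omega}\cos\omega$. The impulse response is
$$p_j=\frac{\cos^{j-2}\omega\,\sin((j+1)\omega)}{\sin\omega}.$$
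The product-to-sum formula gives the stationary covariance. Uniformly in $j\ge0$, as $\omega\to0$,
$$\sum_{k\ge1}p_kp_{k+j}=\frac{\cos^{j-4}\omega}{2\sin^2\omega}\Big(\cot^2\omega\,\cos(j\omega)+O(1/\omega)\Big).$$

Take $h_i=\sin^2\omega_i$, with $\omega_1=\alpha$, $\omega_2=2\alpha-3\alpha^2$ and $\alpha\to0$. Write $A_j\approx B_j$ if $|A_j-B_j|\le o(1)\,e^{-\alpha^2j/4}$ uniformly in $j\ge1$. Let $V_i$ and $c_j^{(i)}$ be the variance and the autocorrelation of the $i$-th coordinate of $Y$. The two formulas above give
$$V_i\sim\frac1{2\omega_i^4},\qquad \omega_ip_j^{(i)}\approx e^{-\omega_i^2j/2}\sin(\omega_ij),\qquad c_j^{(i)}\approx e^{-\omega_i^2j/2}\cos(\omega_ij).$$

**Step 2: statistic.** Put $\psi(v)=\sin(\sqrt\alpha\,v)/\sqrt\alpha$ and $v_i=y_i/\sqrt{V_i}$. Define
$$\varphi(y_1,y_2)=\sqrt{V_2}\,\big(\psi(v_1)^2-1\big)\psi(v_2).$$
Since $V_2/V_1\to1/16$, we have $\sup\|\nabla\varphi\|=O(1/\alpha)$. By dominated convergence, $\partial_1\varphi\to v_1v_2/2$ and $\partial_2\varphi\to v_1^2-1$ in $L^2$ of the standard Gaussian law of $v$.

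By Cauchy–Schwarz, the two expectations in $\chi_j$ are therefore $\frac14c^{(1)}_jc^{(2)}_j+o(1)$ and $2(c_j^{(1)})^2+o(1)$, uniformly in $j$. With $\omega_3=2\omega_1+\omega_2$, we obtain
$$\begin{aligned}\alpha\chi_j&\approx e^{-3\alpha^2j}\Big[\tfrac14\sin(\omega_1j)\cos(\omega_1j)\cos(\omega_2j)+\sin(\omega_2j)\cos^2(\omega_1j)\Big]\\&=e^{-3\alpha^2j}\Big[-\tfrac3{16}\sin(3\alpha^2j)+\tfrac12\sin(\omega_2j)+\tfrac5{16}\sin(\omega_3j)\Big].\end{aligned}\tag{4}$$

**Step 3: zeros.** Consider $X(z)=\alpha^3\sum_j\chi_jz^{-j}$ on the region $\mathcal U=\{|z|\ge e^{-\alpha^2/8}\}$. The error in (4) contributes $o(1)$ uniformly on $\mathcal U$. The main term is a fixed linear combination of six geometric sums $\alpha^2\lambda/(z-\lambda)$.

Each pole $\lambda$ lies within $O(\alpha^2)$ of one of the five points $1$, $e^{\pm i\omega_2}$, $e^{\pm i\omega_3}$. These points are at mutual distance $\Omega(\alpha)$. Hence, uniformly for bounded $s$ with $\mathrm{Re}\,s\ge-1/8$,
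$$X(e^{\alpha^2s})\to-\frac{9/16}{(s+3)^2+9},\qquad X(e^{\pm i\omega_k+\alpha^2s})\to\pm\frac{d_k}{2i(s+3)}\quad(k=2,3),$$
where $d_2=\frac12$ and $d_3=\frac5{16}$. If the distance from $z$ to all five points, divided by $\alpha^2$, tends to infinity, then $X(z)\to0$.

In particular $X(1)\to-1/32$. Set $\gamma=-1/\sum_j\chi_j$. Then $\gamma\sim32\alpha^3$ is positive, and $\gamma\sup\|\nabla\varphi\|^2=O(\alpha)$. Moreover $\Gamma=1-X/X(1)$, so $\Gamma(1)=0$. In the three regimes above, the limits of $\Gamma$ are
$$\frac{s(s+6)}{(s+3)^2+9},\qquad 1\pm\frac{16d_k}{i(s+3)},\qquad 1 .$$
The second limit vanishes only on the line $\mathrm{Re}\,s=-3$. On $\mathrm{Re}\,s\ge-1/8$, the first vanishes only at $s=0$, and this zero is simple.

Every sequence of points of $\mathcal U$, with $\alpha\to0$, has a subsequence in one of the three regimes. So any sequence of zeros of $\Gamma$ in $\mathcal U$ has the form $e^{\alpha^2s}$ with $s\to0$. By Hurwitz's theorem, for small $\alpha$ the only zero of $\Gamma$ in $\mathcal U$ is $z=1$, and it is simple. Fix such an $\alpha$, small enough also that $h_2\le\frac14$ and $\gamma\sup\|\nabla\varphi\|^2<\frac14$.

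**Step 4: momentum below one.** Keep $h_1,h_2,\varphi$ fixed, and define $\gamma=-1/\sum_j\chi_j$ for each $\beta$. At $\beta=1$, the roots of $a+h_ib$ have modulus at most $\cos\alpha<e^{-\alpha^2/2}$. So for $\beta$ near $1$ we have $p_j^{(i)}=O(e^{-\alpha^2j/4})$ uniformly. It follows that $\Gamma$ depends continuously on $\beta$, uniformly on $\mathcal U$.

By Rouché's theorem, the conclusions of Step 3 hold on some interval $[\beta_0,1]$. With $A=1/\Gamma'(1)$, the function $1/\Gamma(z)-A/(z-1)$ is analytic and bounded on $\mathcal U$. Cauchy's estimates give the expansion with $\vartheta=e^{-\alpha^2/8}$. All constants are uniform by compactness of $[\beta_0,1]$. $\square$

### C.2 The two datasets

From now on, $C$ denotes universal constants. Let $w\ge1$ be a constant, depending only on $\delta$, that is fixed at the end. Put
$$M=5w\sqrt T,\qquad \bar u=\frac{3w\gamma}{|A|\sqrt T}.$$
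For large $C_\delta$, the hypotheses of the theorem give $\bar u\le q$ and $\bar u\sup\|\nabla\varphi\|\le\Delta$.

Choose $\Psi\in C^2(\mathbb R)$ with $\Psi(\theta)=\theta^2/2$ on $[-M,M]$, $0\le\Psi''\le1$ and $|\Psi'|\le2M$. For $x=(x^1,\dots,x^N)\in(\mathbb R^2)^N$, define
$$\Theta(x)=\frac1{\sqrt N}\sum_{k=1}^N\varphi(x^k),\qquad \ell(x)=\frac12\sum_{k,i}h_i(x_i^k)^2+\gamma\Psi(\Theta(x)),\qquad \ell'=\ell+n\bar u\,\Theta .$$
We have $\|\nabla\Theta\|\le\sup\|\nabla\varphi\|$ and $\|\nabla^2\Theta\|\le C/\sqrt N$. The Hessian of each loss is therefore a sum of three terms:

- a diagonal matrix with entries $h_1,h_2$;
- the positive semidefinite matrix $\gamma\Psi''\,\nabla\Theta\nabla\Theta^\top$, of norm at most $\frac14$;
- a matrix of norm at most $C(M+n)/\sqrt N$.

Take $N=\lceil C_0(w^4T^3+n^2)\rceil$ for a large universal constant $C_0$. Then both Hessians have spectrum in $[h_1/2,1]$, and we set $\kappa_0=2/h_1$. Since $\Theta(0)=0$, the point $0$ minimizes $\ell$. Also $\|\nabla\ell-\nabla\ell'\|\le n\Delta$. This proves item 1.

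The batch objective at step $t$ is $\ell+u_t\Theta$. On the first dataset, $u_t=0$. On the second, $u_t$ equals $\bar u/q$ with probability $q$ and $0$ otherwise. In both cases the $u_t$ are i.i.d. and lie in $[0,1]$. We treat the two cases together, writing $u\in\{0,\bar u\}$ for the mean.

### C.3 The statistic accumulates the signal

**Step 1: a scalar recursion.** Put $\theta_t=\Theta(x_t)$ and $m_t=\gamma\Psi'(\theta_t)+u_t$. Let $y^k_{t,i}=-\sum_{0\le s<t}p^{(i)}_{t-s}Z^k_{s,i}$ be the run on the quadratic part of $\ell$, and put $\theta_t^0=\Theta(y_t)$. By linearity of (1),
$$x^k_{t,i}=y^k_{t,i}-\frac1{\sqrt N}\sum_{s<t}p^{(i)}_{t-s}\,m_s\,\partial_i\varphi(x_s^k). \tag{5}$$
Since $|m_s|\le CM$, we always have $\|x_t^k-y_t^k\|\le CM/\sqrt N$. Expand $\varphi$ around $y_t^k$, insert (5), and replace $x_s^k$ by $y^k_s$ inside $\partial_i\varphi$. This gives
$$\theta_t=\theta_t^0-\sum_{s<t}\hat\chi_{t,s}m_s+O\Big(\frac{M^2}{\sqrt N}\Big),\qquad \hat\chi_{t,s}=\sum_ip^{(i)}_{t-s}\,\frac1N\sum_k\partial_i\varphi(y^k_t)\,\partial_i\varphi(y^k_s).$$

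The processes $y^k$ are independent, so $\mathbb E|\hat\chi_{t,s}-\mathbb E\hat\chi_{t,s}|\le C\vartheta^{t-s}/\sqrt N$. Next, drive the stationary process $Y$ with the same noise as $y^k$ from time $0$ on. Then $\mathbb E\|y_t^k-Y_t\|\le C\vartheta^t$, and hence $|\mathbb E\hat\chi_{t,s}-\chi_{t-s}|\le C\vartheta^t$. Therefore
$$\theta_t+\sum_{s<t}\chi_{t-s}m_s=\theta_t^0+e_t,\qquad \sum_{t\le T}\mathbb E|e_t|\le\frac{CTM^2}{\sqrt N}+C\sum_{s<T}\vartheta^s\,\mathbb E|m_s|. \tag{6}$$

The first error term is at most $C\sqrt T$ by the choice of $N$. For the second, note that $\varphi$ is odd in its second argument, so each $\varphi(y_t^k)$ has mean zero and $\mathbb E|\theta_t^0|\le C$. Equation (5) gives $|\theta_t-\theta^0_t|\le C\sum_{s<t}|m_s|$, and $|m_s|\le\gamma|\theta_s|+1$. By induction, $\mathbb E|m_s|\le\min\{C^{s+1},CM\}$. Dominated convergence then shows that the second error term is $o(M)$ as $M\to\infty$. It is thus at most $\sqrt T$ once $T$ exceeds a constant depending on $w$. We conclude that
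$$\sum_{t\le T}\mathbb E|e_t|\le C\sqrt T. \tag{7}$$

**Step 2: fluctuations.** Let $\xi_t=\theta^0_t+(u_t-u)/\gamma$. We claim that
$$\mathbb E\max_{t\le T}\Big|\sum_{s\le t}\xi_s\Big|\le C\sqrt T. \tag{8}$$
For the terms $u_t-u$, this is Doob's inequality. For the others, write $\theta_t^0=\sum_{j=1}^tD_{t,j}$, where
$$D_{t,j}=\mathbb E[\theta_t^0\mid Z_{\le t-j}]-\mathbb E[\theta_t^0\mid Z_{<t-j}].$$
Each $\varphi(y_t^k)$ is $C\vartheta^j$-Lipschitz in $Z^k_{t-j}$, and different $k$ are independent. Hence $\|D_{t,j}\|_{L^2}\le C\vartheta^j$. For fixed $j$, the $D_{t,j}$ are martingale differences in $t$. Doob's inequality bounds the expected maximum of their partial sums by $C\vartheta^j\sqrt T$. Summing over $j$ proves (8).

**Step 3: solving the recursion.** Let $\tau$ be the first time at which $|\theta_t|>M$. For $s<\tau$ we have $m_s=\gamma\theta_s+u_s$. Convolve (6) with the coefficients $R_j$ of $1/\Gamma$. For $t\le\min\{\tau,T\}$ this gives
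$$\theta_t=\sum_{s\le t}R_{t-s}\Big(\frac u\gamma+\xi_s+e_s\Big)-\frac{u_t}\gamma .$$
By Lemma 2, $\sum_{j\le t}R_j=At+O(1)$, and the sequence $(R_j)$ has bounded variation. Summation by parts therefore yields, for the same $t$,
$$\Big|\theta_t-\frac{Aut}\gamma\Big|\le W:=C\Big(1+\max_{t'\le T}\Big|\sum_{s\le t'}\xi_s\Big|+\sum_{s\le T}|e_s|\Big).$$
By (7) and (8), $\mathbb EW\le C_1\sqrt T$ for a universal constant $C_1\ge1$. We now fix $w=2C_1/\delta$.

By Markov's inequality, $W\le w\sqrt T$ with probability at least $1-\delta/2$. Recall that $|A|\bar uT/\gamma=3w\sqrt T$. On this event, $|\theta_t|\le4w\sqrt T<M$ for all $t\le\min\{\tau,T\}$, so $\tau>T$. Consequently, with probability at least $1-\delta/2$ in each case,
$$|\Theta(x_T)|\le w\sqrt T\ \text{ on the first dataset},\qquad|\Theta(x_T)|\ge2w\sqrt T\ \text{ on the second}.$$
These events are disjoint, so the two laws of $x_T$ are at total variation distance at least $1-\delta$. $\square$
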